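# Limits of Restarted Iterative Regularization for Ill-Posed Hammerstein Type Equations with Monotone Nonlinear Part

Claude

*Autonomous unpublished manuscript*

## Abstract

George and Kunhanandan (2010) treat the equation $KF(x)=y$, with $F$ monotone, by regularizing $Kz=y$ and then solving $F(x)+x-x_0=z$. Their error bound needs a starting point that is already as accurate as the bound. We ask whether the restarts $F(x_n)+\beta_n(x_n-x_{n-1})=z$ remove this need. Assume their range invariance condition, exact $z$, and $x_0-\hat x=F'(\hat x)^\nu w$ with small $w$, where $\hat x$ is the solution. For $\beta_n=n^{-\gamma}$, $\gamma\ge0$, convergence in norm is guaranteed if and only if $\nu\ge 1/(1+2\gamma)$. If $x_0-\hat x$ is only small and in the closure of the range of $F'(\hat x)$, then $\beta_n=\exp(-n^\theta)$ gives convergence for $\theta\ge1/4$ and can fail for $\theta<1/5$. All negative statements come from one monotone perturbation of the integration operator on $L^2(0,1)$.

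**Mathematics Subject Classification:** 65J20, 65J15, 47J06, 47H05

**Keywords:** Ill-posed Hammerstein type equation, Monotone operator, Proximal point method, Range invariance, Lower bounds

## 1 Introduction

This paper concerns the equation

$$KF(x)=y, \tag{1}$$

where $X,Y$ are real Hilbert spaces, $K:X\to Y$ is bounded and linear, and $F:X\to X$ is monotone. Both factors may be ill-posed. A solution $\hat x$ is to be recovered from data $y^\delta$ with $\|y-y^\delta\|\le\delta$.

In [6, 8], equation (1) was split into a linear and a nonlinear equation under the hypothesis that $F'$ is boundedly invertible. George and Kunhanandan [7] replaced invertibility by monotonicity. They compute $z_\alpha^\delta=(K^*K+\alpha I)^{-1}K^*y^\delta$, with $\alpha$ chosen by the rule of Pereverzev and Schock [14]. Under a source condition $F(\hat x)=\varphi(K^*K)v$, the error of this step is $O(\psi^{-1}(\delta))$, where $\psi(\lambda)=\lambda\sqrt{\varphi^{-1}(\lambda)}$. They then apply Newton's method, or its version with frozen derivative, to

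$$F(x)+(x-x_0)=z_\alpha^\delta. \tag{2}$$

The attraction of (2) is that it contains no small parameter. However, the error estimate in [7] contains the term $\|x_0-\hat x\|$, and hypothesis (42) of that paper forces this term to be $O(\psi^{-1}(\delta))$. So $x_0$ must already have the accuracy that is sought.

The natural way to remove this hypothesis is to restart (2) from its own solution, possibly with a slowly decreasing shift:

$$F(x_n)+\beta_n(x_n-x_{n-1})=z,\qquad n\ge1,\quad \beta_n>0. \tag{3}$$

Throughout we write

$$c_n=1/\beta_n,\qquad t_n=c_1+\dots+c_n,\qquad t_0=0.$$

Scheme (3) is the proximal point method [15]. For $z=F(\hat x)$ it converges weakly if $\sum c_n^2=\infty$ (Brézis and Lions [4]). For general monotone operators, convergence in norm can fail; see Güler [9], Bauschke, Matoušková and Reich [2], and the earlier examples in [1, 5]. Recently Bauschke and Tung [3] built a counterexample for Cesàro means from a curve of unit vectors with Gaussian correlations. We take from these works the idea of an orbit that travels close to a sphere.

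As far as we know, none of these examples has been shown to satisfy a range invariance condition such as the one in [7] (Assumption 2.2 below). Under conditions of this type, Lavrentiev regularization converges with rates; see Tautenhahn [17] and Hofmann, Kaltenbacher and Resmerita [11]. The usual smoothness hypothesis is

$$x_0-\hat x=F'(\hat x)^\nu w. \tag{4}$$

The iterated Lavrentiev methods of [13, 16] keep the reference point $x_0$ fixed, so their theory does not cover (3).

Under Assumptions 2.1 and 2.2, and for $z=F(\hat x)$, we prove the following.

- For $\beta_n=n^{-\gamma}$, $\gamma\geq 0$, condition (4) with small $w$ guarantees $x_n\to\hat x$ **if and only if $\nu\ge1/(1+2\gamma)$**.
- If $\sum(c_n/t_n)^{4/3}=\infty$, then $x_n\to\hat x$ whenever $x_0-\hat x$ is small and lies in the closure of the range of $F'(\hat x)$. This covers $\beta_n=\exp(-n^\theta)$ for $\theta\ge1/4$. The same statement is false for $0<\theta<1/5$. We do not settle the range $1/5\le\theta<1/4$.
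- In the negative cases, no iterate improves on the starting error by any prescribed fraction. One operator serves for all these cases, and its derivative at $\hat x$ is the integration operator.

These statements also hold if each equation (3) is solved only by finitely many steps of either iteration of [7].

Section 2 collects the assumptions and basic estimates. Sections 3 and 4 prove convergence with and without source conditions. Section 5 constructs the building block of the example. Section 6 derives the lower bounds and returns to equation (1).

## 2 Preparatory Results

We use the assumptions of [7], with $F$ defined on all of $X$.

**Assumption 2.1** *$F:X\to X$ is continuous and monotone, and is Fréchet differentiable on a ball $B_r(\hat x)$.*

**Assumption 2.2** *For some $k_0>0$ and all $x,u\in B_r(\hat x)$, $v\in X$, one can write*
$$[F'(x)-F'(u)]v=F'(u)\Phi,\qquad \|\Phi\|\le k_0\|x-u\|\,\|v\|.$$

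Put $A=F'(\hat x)$. For $x,x',u\in B_r(\hat x)$ we have

$$F(x')-F(x)-F'(u)(x'-x)=F'(u)q,\qquad \|q\|\le k_0\|x'-x\|\int_0^1\|x+s(x'-x)-u\|\,ds. \tag{5}$$

Indeed, the inner product of the left side with any $v$ is at most the stated bound times $\|F'(u)^*v\|$, and the Riesz theorem gives $q$.

Monotonicity implies, for $a>0$,

$$\|(F'(u)+aI)^{-1}\|\le1/a,\qquad \|(F'(u)+aI)^{-1}F'(u)\|\le1. \tag{6}$$

It also implies that $(I+cF)^{-1}$ is everywhere defined and nonexpansive for $c>0$.

Fractional powers are given by $A^\nu=\frac{\sin\pi\nu}{\pi}\int_0^\infty s^{\nu-1}(A+sI)^{-1}A\,ds$ for $0<\nu<1$, and by composition for larger $\nu$. Splitting the integral at $s=\|Av\|/\|v\|$ and using (6) gives the moment inequality

$$\|A^\nu v\|\le2\|Av\|^\nu\|v\|^{1-\nu},\qquad 0\le\nu\le1. \tag{7}$$

Let $\Pi_{j,n}=\prod_{i=j}^n(I+c_iA)^{-1}$. The vectors $v_i=\Pi_{j,i}v$, with $v_{j-1}=v$, satisfy $\|v_{i-1}\|^2\ge\|v_i\|^2+c_i^2\|Av_i\|^2$, and $\|Av_i\|$ is nonincreasing. Hence

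$$\sum_{i\ge j}c_i^2\|A\Pi_{j,i}v\|^2\le\|v\|^2,\qquad \|A\Pi_{j,n}\|\le\Big(\sum_{i=j}^nc_i^2\Big)^{-1/2}. \tag{8}$$

### 2.1 Restarted sequences

Until Section 6.1 we take $z=F(\hat x)$. Given $x_{n-1}$, the exact solution of (3) is $x_n^*=(I+c_nF)^{-1}(x_{n-1}+c_nz)$. The two iterations of [7] for this equation are

$$u_0=x_{n-1},\qquad u_{i+1}=u_i-(F'(\tilde u_i)+\beta_nI)^{-1}\big(F(u_i)-z+\beta_n(u_i-u_0)\big), \tag{9}$$

with $\tilde u_i=u_i$ or $\tilde u_i=u_0$.

We call $(x_n)$ a *restarted sequence* if each $x_n$ is either $x_n^*$ or some $u_i$ with $i\ge1$. The sequence is *exact* if $x_n=x_n^*$ for all $n$. We write $e_n=x_n-\hat x$ and assume

$$\rho:=\|e_0\|<r/2,\qquad k_0\rho\le1/2. \tag{10}$$

**LEMMA 2.3** *Let Assumptions 2.1, 2.2 and (10) hold. For every restarted sequence, $\|e_n\|$ is nonincreasing, $\sum_n\|x_n-x_n^*\|\le2k_0\rho^2$, and*

$$e_n+c_nA(e_n+q_n)=e_{n-1}\quad\text{with}\quad\|q_n\|\le3k_0\|e_{n-1}\|^2. \tag{11}$$

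**Proof.** We may assume $\rho>0$ and, by induction, $\|e_{n-1}\|\le\rho$. Let $d_n=\|x_n^*-x_{n-1}\|$. Monotonicity gives $\|x_n^*-\hat x\|^2+d_n^2\le\|e_{n-1}\|^2$. Thus $d_n\le\rho$ and
$$\|x_n^*-\hat x\|\le\|e_{n-1}\|-d_n^2/(2\rho).$$
From (9),
$$u_{i+1}-x_n^*=(F'(\tilde u_i)+\beta_nI)^{-1}\big[F(x_n^*)-F(u_i)-F'(\tilde u_i)(x_n^*-u_i)\big].$$
By (5) and (6), $\|u_1-x_n^*\|\le k_0d_n^2/2\le d_n$, and each later step multiplies this distance by at most $2k_0d_n\le1$. So, inductively for $i\ge1$,
$$\|u_i-x_n^*\|\le k_0d_n^2/2,\qquad \|u_i-\hat x\|\le\|e_{n-1}\|-d_n^2/(4\rho).$$
It follows that $\sum d_n^2\le4\rho^2$, and the first two assertions hold.

The last step of (9) reads $F(u)+F'(\tilde u)(x_n-u)-z+\beta_n(e_n-e_{n-1})=0$, where $u$ and $\tilde u$ are within $\|e_{n-1}\|$ of $\hat x$. An exact step has the same form with $u=\tilde u=x_n$. By (5) and Assumption 2.2,
$$F(u)+F'(\tilde u)(x_n-u)-z=A(e_n+q_n),\qquad \|q_n\|\le(\tfrac12+2)k_0\|e_{n-1}\|^2.$$
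This proves (11). ∎

## 3 Convergence Under Source Conditions

**THEOREM 3.1** *Let Assumptions 2.1 and 2.2 hold, let $\beta_n=n^{-\gamma}$ with $\gamma\ge0$, and let $\nu\ge1/(1+2\gamma)$. There are $\eta,C>0$ such that, if (4) holds with $\|w\|\le\eta$, every restarted sequence satisfies*
$$\|x_n-\hat x\|\le C\|w\|\,n^{-1/2},\qquad n\ge1.$$

**Proof.** After absorbing a power of $A$ into $w$, we may assume $\nu=1/(1+2\gamma)$. The number $\varrho=\max\{\|w\|,\|e_0\|\}$ is at most a constant times $\|w\|$, so (10) holds for small $\eta$. By (11),

$$e_n=\Pi_{1,n}A^\nu w-\sum_{j=1}^nc_jA\Pi_{j,n}q_j. \tag{12}$$

Suppose first that $\gamma=0$, so that $\nu=1$ and $c_j=1$. Let $E_n=(\sum_{i=1}^n\|e_i\|^2)^{1/2}$. Minkowski's inequality, (12) and the first estimate in (8) give
$$E_n\le\|w\|+\sum_{j=1}^n\|q_j\|\le\varrho+3k_0(\varrho^2+E_{n-1}^2).$$
If $15k_0\varrho\le1$, induction yields $E_n\le2\varrho$. Since $\|e_n\|$ is nonincreasing, $\|e_n\|\le2\varrho n^{-1/2}$.

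Now let $\gamma>0$. Since $c_i=i^\gamma$ increases,
$$\sum_{i=j}^nc_i^2\ge\frac{n-j+1}{n}\sum_{i=1}^nc_i^2\ge\frac{(n-j+1)n^{2\gamma}}{1+2\gamma}.$$
By (7) and (8), the first term in (12) has norm at most $2(1+2\gamma)^{\nu/2}\varrho n^{-1/2}\le3\varrho n^{-1/2}$.

Assume that $\|e_i\|\le6\varrho(i+1)^{-1/2}$ for $i<n$, as is true for $i=0$. The sum in (12) then has norm at most
$$108k_0\varrho^2\sqrt{1+2\gamma}\,\sum_{j=1}^n\frac{(j/n)^\gamma}{j\sqrt{n-j+1}}\le C_\gamma k_0\varrho^2n^{-1/2},$$
as one sees by splitting at $j=n/2$. If $C_\gamma k_0\varrho\le1$, then $\|e_n\|\le4\varrho n^{-1/2}\le6\varrho(n+1)^{-1/2}$, which closes the induction. ∎

## 4 Convergence Without Source Conditions

In this section we translate so that $\hat x=0$ and $F(\hat x)=0$. The next lemma shows that $F$ is nearly linear at points where $\langle F(x),x\rangle$ is small.

**LEMMA 4.1** *Let Assumptions 2.1, 2.2 and (10) hold. If $\|x\|,\|v\|\le\rho$, then*

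$$|\langle F(x)-Ax,v\rangle|\le\langle Av,v\rangle+3\rho\big(k_0\langle F(x),x\rangle\,\|A^*v\|\big)^{1/2}. \tag{13}$$

**Proof.** Let $\Gamma=\langle F(x),x\rangle\geq0$, $0<s\le1$ and $u=s(x+v)$. Then
$$x-u=(1-s)x-sv=\tfrac{1-s}{s}u-v.$$
Since $\langle F(u),u\rangle\ge0$,
$$0\le\langle F(x)-F(u),x-u\rangle\le\Gamma-s\langle F(x),v\rangle+\langle F(u),v\rangle.$$
By (5), $F(u)=Au+Aq$ with $\|q\|\le2k_0s^2\rho^2$. Therefore
$$\langle F(x)-Ax,v\rangle\le\langle Av,v\rangle+\Gamma/s+2k_0\rho^2s\|A^*v\|.$$
For $s>1$ this inequality follows directly from (5). Take the infimum over $s>0$, and apply the result to $\pm v$. ∎

**THEOREM 4.2** *Let Assumptions 2.1, 2.2 and (10) hold, and let $x_0-\hat x\in\overline{\operatorname{ran}A}$. If*

$$\sum_{n\ge1}(c_n/t_n)^{4/3}=\infty, \tag{14}$$

*then every restarted sequence converges in norm to $\hat x$.*

**Proof.** Consider first the exact sequence, and suppose that $d=\lim\|e_n\|>0$. Put
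$$\Gamma_n=\langle F(e_n),e_n\rangle,\qquad f_n=\|F(e_n)\|,\qquad S_n=\sum_{j\le n}c_j\sqrt{\Gamma_j}.$$
Squaring $e_{n-1}=e_n+c_nF(e_n)$ and summing gives

$$\sum_n(2c_n\Gamma_n+c_n^2f_n^2)\le\rho^2. \tag{15}$$

For $a>0$ let $M_a=a(A+aI)^{-1}$. By (6), $\|M_a\|\le1$ and $\|AM_a\|\le a$. Hence $M_ae_0\to0$ as $a\to0$.

Fix $n$ and $a$, and put $m=\|M_ae_n\|$. Define
$$v_{n+1}=M_a^*M_ae_n,\qquad v_j=(I+c_jA^*)^{-1}v_{j+1}\quad(j=n,\dots,1).$$
Then $\|v_j\|\le m\le\rho$ and $\|A^*v_j\|\le am$. Also $\|v_{j+1}\|^2\ge\|v_j\|^2+2c_j\langle Av_j,v_j\rangle$, so $\sum_j c_j\langle Av_j,v_j\rangle\le m^2/2$. We have
$$\langle e_j,v_{j+1}\rangle=\langle e_{j-1},v_j\rangle-c_j\langle F(e_j)-Ae_j,v_j\rangle,$$
and $\langle e_0,v_1\rangle=\langle\Pi_{1,n}M_ae_0,M_ae_n\rangle$. Summing over $j$ and using (13), we obtain

$$m^2\le m\|M_ae_0\|+m^2/2+3\rho\sqrt{k_0am}\,S_n. \tag{16}$$

Choose $0<a_*<d^3/(1152k_0\rho^2)$ such that $\|M_ae_0\|\le d/8$ for $a\le a_*$, and take $a=a_*(1+S_n)^{-2}$. We claim that $f_n>ad/4$. By (5),
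$$e_n=M_ae_n+(A+aI)^{-1}(F(e_n)-Aq),\qquad\|q\|\le\tfrac{k_0}{2}\|e_n\|^2\le\tfrac14\|e_n\|.$$
So $f_n\le ad/4$ would imply $m\ge d/2$. Then (16) would give $m^3\le144k_0\rho^2aS_n^2<d^3/8$, a contradiction.

The claim and (15) show that
$$\sum_n c_n^2(1+S_n)^{-4}<\infty.$$
The weighted Hardy inequality [10, Theorem 332] gives $\sum c_n(S_n/t_n)^2\le4\sum c_n\Gamma_n$. Since also $\sum c_n/t_n^2\le2/c_1$, we get
$$\sum_n c_n(1+S_n)^2/t_n^2<\infty.$$
But
$$\Big(\frac{c_n}{t_n}\Big)^{4/3}=\Big(\frac{c_n(1+S_n)^2}{t_n^2}\Big)^{2/3}\Big(\frac{c_n^2}{(1+S_n)^4}\Big)^{1/3},$$
so Hölder's inequality contradicts (14). Hence the exact sequence converges.

For a general restarted sequence, (11) shows that $e_N\in\overline{\operatorname{ran}A}$ for every $N$. Condition (14) survives the deletion of $\beta_1,\dots,\beta_N$, so the exact sequence started at $x_N$ converges to $\hat x$. Nonexpansiveness gives $\limsup\|e_n\|\le\sum_{n>N}\|x_n-x_n^*\|$. By Lemma 2.3 this tends to zero as $N\to\infty$. ∎

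## 5 Construction of a Monotone Perturbation

From now on $X=L^2(0,1)$ and $(Vx)(s)=\int_0^sx$. This operator is monotone, because $\langle Vx,x\rangle=\frac12(\int_0^1x)^2$.

The construction rests on two observations. First, on rapidly oscillating functions $V$ behaves like the generator of a translation group, and the steps (3) damp a travelling bump only slightly if the bump is wide. Second, a bump $u>0$ can be widened without changing its $L^2$ norm by letting $u^2$ solve the heat equation. This flow of $u$ is nonexpansive, since the heat flow contracts the Hellinger distance (a classical fact; see [12]). We build a smoothed version of its generator with values in the range of $V$.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

### 5.1 A model for the integration operator

Let $H=L^2((0,\infty);\mathbb C)$, with variable $\omega$ and real inner product $\operatorname{Re}\int f\bar g\,d\omega$.

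**LEMMA 5.1** *For every interval $J\subset(0,1)$ there is a linear map $W:H\to X$, whose values vanish outside $J$, such that $P=W^*W$ is an orthogonal projection. There are also a linear map $Z$, defined when $f/\omega\in H$ and satisfying $VZf=Wf$, and a constant $C=C(J)$ such that*

$$\|Zf\|\le C\|f/\omega\|,\qquad\|VWf-W(i\omega f)\|\le C\|\omega^2f\|,\qquad\|f-Pf\|\le C(\|\omega^2f\|+\|\omega^2\partial_\omega f\|) \tag{17}$$

*whenever the right sides are finite.*

**Proof.** Write $J=(s_0,s_0+L)$. Put $\omega_k=L/(6\pi k)$, $\Omega_k=(\omega_{k+1},\omega_k]$ and $f_k=|\Omega_k|^{-1/2}\int_{\Omega_k}f$ for $k\ge1$. For $\omega\in\Omega_k$ we have $\omega\le\omega_k\le2\omega$ and $|\Omega_k|\le2\omega^2/\omega_1$.

Let $P$ replace $f$ by its mean on each $\Omega_k$, and by zero on $(\omega_1,\infty)$. Poincaré's inequality on each $\Omega_k$ gives the third estimate.

Let $\zeta(s)=\sqrt{8/(3L)}\,\sin^2(\pi(s-s_0)/L)$ on $J$ and $\zeta=0$ elsewhere. Define
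$$(Ef)(s)=\sqrt2\operatorname{Re}\sum_kf_ke^{-is/\omega_k},\qquad Wf=\zeta\,Ef.$$
On $J$ we have $L\zeta^2=1-\frac43\cos\vartheta+\frac13\cos2\vartheta$, where $\vartheta=2\pi(s-s_0)/L$. The function $(Ef)^2$ has period $L/3$, so its integrals over $J$ against these two cosines vanish. Thus $\|Wf\|^2=\sum|f_k|^2=\|Pf\|^2$, that is, $W^*W=P$.

Put $Zf=(Wf)'$. Then $VZf=Wf$ and $\|Zf\|^2\le C\sum|f_k|^2/\omega_k^2\le C\|f/\omega\|^2$.

Finally, let $D$ be multiplication by $i\omega_k$ on $\Omega_k$ and by zero on $(\omega_1,\infty)$. Then $(EDf)'=Ef$. The function $\zeta'$ is Lipschitz and $\zeta(0)=\zeta'(0)=0$, so two integrations by parts give
$$VWf=WDf-\zeta'ED^2f+V(\zeta''ED^2f).$$
The last two terms, and also $W(Df-i\omega f)$, have norm at most $C\|\omega^2f\|$. ∎

### 5.2 A monotone map of the plane

For $R\ge1$ and $a=(a_1,a_2)\in\mathbb R^2$, put
$$\Psi_R^0(a)=\Big(-\max_{|s|\le R}(2sa_2-s^2a_1),\ a_2\Big).$$
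This map is positively homogeneous and has Lipschitz constant $O(R^2)$. If $a_1>0$ and $|a_2|\le Ra_1$, it equals $(-a_2^2/a_1,a_2)$.

**LEMMA 5.2** *There are smooth monotone maps $\Psi_R:\mathbb R^2\to\mathbb R^2$, depending continuously on $R\ge1$ and vanishing for $|a|\le1$, such that*
$$|\Psi_R-\Psi_R^0|+\|\Psi_R'\|+\|\Psi_R''\|\le CR^2$$
*everywhere, with an absolute constant $C$.*

**Proof.** At almost every point, $\langle(\Psi_R^0)'v,v\rangle=(sv_1-v_2)^2\ge0$, where $s$ is a maximizer in the definition. So the convolution $\Psi_R^1$ of $\Psi_R^0$ with a fixed mollifier is monotone. It satisfies the stated bounds.

Choose a smooth convex function $\vartheta$ with $\vartheta=0$ on $[0,1]$, $\vartheta''=1$ on $[2,3]$ and $\vartheta''=0$ on $[4,\infty)$. Put
$$\Psi_R(a)=\chi(|a|-1)\Psi_R^1(a)+MR^2\,\nabla\big[\vartheta(|a|)\big].$$
The only term of $\Psi_R'$ whose quadratic form can be negative comes from differentiating $\chi$. It is $O(R^2)$ and is supported in $2\le|a|\le3$, where the Hessian of $\vartheta(|a|)$ is uniformly positive definite. So a large absolute constant $M$ makes $\Psi_R$ monotone. The bounds are preserved. ∎

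### 5.3 An approximate trajectory of almost constant norm

**THEOREM 5.3** *Let $J\subset(0,1)$ be an interval, $1/2<b\le1$, $0<\sigma\le1$, and*
$$\ell(t)=t^b(\log t)^{-3/2-2\sigma}.$$
*For every sufficiently large $T$ there are a Fréchet differentiable map $Q:X\to X$ and a $C^2$ curve $\xi:[2T,\infty)\to X$, whose values vanish outside $J$, with the following properties.*

*(i) $VQ$ is monotone, $Q(x)$ depends only on $x|_J$, $Q(0)=0$, $Q'(0)=0$, and $Q'$ has Lipschitz constant at most $T^{b-1}(\log T)^{-\sigma/3}$.*

*(ii) $\|\xi(t)\|\le1$, $\big|\|\xi(t)\|-(\pi/4)^{1/4}\big|\le1/\log T$, and $\|\xi''(t)\|\le C_0\ell(t)^{-2}$, with $C_0$ independent of $J$ and $T$.*

*(iii) $\xi(2T)=Vu$ for some $u$ with $\|u\|\le T^b$.*

*(iv) $\|\xi'(t)+V\xi(t)+VQ(\xi(t))\|\le t^{-1}(\log t)^{-1-\sigma/2}$.*

**Proof.** Constants $C$, and those implied by $O(\cdot)$, may depend on $J,b,\sigma$ but not on $T$. Put
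$$\epsilon(t)=(\log t)^{-1-\sigma},\qquad R(t)=\log\log t,\qquad\kappa(t)=\frac{\ell'(t)}{2\pi\ell(t)^2}.$$
We also write arguments as subscripts, and an omitted argument is $t$.

For large $T$ and $t\ge T$, the function $\ell$ increases, while $\ell/t$ and $\sqrt t\,R/\ell$ decrease. The logarithmic derivatives of $\ell,\epsilon,R,\kappa$ are $O(1/t)$, and

$$0<\kappa\le\frac1{t\ell},\qquad\frac{\ell}{t\epsilon}\le\frac1R,\qquad\frac{R^5t}{\ell^2}\le\epsilon,\qquad Re^{-R^2/8}\le\epsilon. \tag{18}$$

*Step 1: The map $Q$.* Write $\lambda=\omega\ell$ and $\chi_1(s)=s\chi'(s)$. Define
$$\phi_t(\omega)=(\chi+2\chi_1)(\lambda/\epsilon)\,\big(1-\chi(\lambda/R)\big),\qquad m_t(\omega)=\sqrt\ell\,\phi_t(\omega)\,(1,-i\lambda).$$
The filter $\phi_t$ equals $1$ for $2\epsilon\le\lambda\le R$, and

$$|m_t|+t|\partial_tm_t|+\omega|\partial_\omega m_t|\le CR\sqrt\ell\;\mathbf 1_{[\epsilon/\ell,\,2R/\ell]}(\omega). \tag{19}$$

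Define $B_t:H\to\mathbb R^2$ by $B_tf=\operatorname{Re}\int fe^{i\omega t}\,\overline{m_t}\,d\omega$. Its adjoint is $B_t^*a=e^{-i\omega t}\,m_t\cdot a$. By (17)–(19),

$$\|B_t\|\le CR^{3/2},\qquad\|ZB_t^*\|\le CR\ell\epsilon^{-1/2},\qquad\|B_t(I-P)\|\le CR^4t/\ell^2\le\epsilon. \tag{20}$$

Let $\Theta_t(a)=R^2\epsilon\,\Psi_R\big(a/(R^2\epsilon)\big)$. By Lemma 5.2, this map is monotone, vanishes for $|a|\le R^2\epsilon$, and satisfies
$$|\Theta_t-\Psi_R^0|\le CR^4\epsilon,\qquad\|\Theta_t'\|\le CR^2,\qquad\|\Theta_t''\|\le C/\epsilon.$$
Define
$$G(f)=\int_T^\infty\kappa_\tau B_\tau^*\Theta_\tau(B_\tau f)\,d\tau,\qquad Q(x)=\int_T^\infty\kappa_\tau ZB_\tau^*\Theta_\tau(B_\tau W^*x)\,d\tau.$$
The first integral converges absolutely by (18) and (20), and $G$ is monotone.

To treat the second integral, let
$$N_\tau=\kappa_\tau\|ZB_\tau^*\|\sup\|\Theta_\tau''\|\le CR_\tau\tau^{-1}\epsilon_\tau^{-3/2}.$$
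We claim that

$$\int_T^\infty N_\tau|B_\tau f|^2\,d\tau\le T^{b-1}(\log T)^{-\sigma/3}\|f\|^2. \tag{21}$$

Let $\tau_j=2^jT$, and let $U_j$ be the union of the intervals $[\epsilon_\tau/\ell_\tau,2R_\tau/\ell_\tau]$ over $\tau_j\le\tau\le\tau_{j+1}$. Write $m_\tau=m_{\tau_j}+\int_{\tau_j}^\tau\partial_sm_s\,ds$. Plancherel's theorem, Minkowski's inequality and (19) give
$$\int_{\tau_j}^{\tau_{j+1}}|B_\tau f|^2\,d\tau\le CR(\tau_j)^2\ell(\tau_j)\,\|\mathbf 1_{U_j}f\|^2.$$
So the left side of (21) is at most
$$C\sum_{j\ge0}R(\tau_j)^3\,\tau_j^{b-1}(\log\tau_j)^{-\sigma/2}\,\|\mathbf 1_{U_j}f\|^2.$$
For large $T$ the coefficients in this sum decrease with $j$. If $U_j$ meets $U_{j+k}$, then $2^{k/2}\le CR(\tau_j)/\epsilon(\tau_j)$, because $\sqrt t\,R/\ell$ decreases. Hence $k\le CR(\tau_j)$. The sum is therefore at most
$$C\sup_{t\ge T}\big[R^4t^{b-1}(\log t)^{-\sigma/2}\big]\,\|f\|^2,$$
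which proves (21) for large $T$.

Since $\Theta_\tau(0)=0$ and $\Theta_\tau'(0)=0$, Taylor's formula and (21) show that the integral defining $Q$ converges absolutely and may be differentiated under the integral sign. The Cauchy–Schwarz inequality and (21) give the Lipschitz bound for $Q'$. Finally, $VQ(x)=WG(W^*x)$, so $VQ$ is monotone. This proves (i).

*Step 2: The curve.* For $t\ge2T$ put
$$g(t)=\sqrt\ell\,e^{-\lambda^2/2-i\omega t},\qquad h(t)=\chi(\lambda/\epsilon)\,g(t),\qquad\xi(t)=Wh(t).$$
Then $\|g\|^2=\sqrt\pi/2$ and $0\le\|g\|^2-\|h\|^2\le2\epsilon$. By (17) and (18), $\|h-Ph\|\le Ct/\ell^2\le\epsilon$. For $j\le2$,
$$|\partial_t^j(e^{i\omega t}h)|\le Ct^{-j}\sqrt\ell\,(1+\lambda^4)e^{-\lambda^2/2},$$
with $C$ independent of $J$. Since $\ell\le t$, it follows that $\|h''\|\le C_0\ell^{-2}$. This proves (ii).

Also $\|Zh(2T)\|\le C\ell(2T)\epsilon(2T)^{-1/2}\le T^b$, which proves (iii).

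*Step 3: The value of $G$ on the curve.* Fix $t\ge2T$. Put $a(\tau)=B_\tau Ph(t)$ and $s=(\tau-t)/\ell$. By (20),

$$a(\tau)=\sqrt{\ell\ell_\tau}\operatorname{Re}\int_0^\infty\chi(\lambda/\epsilon)\,\phi_\tau(\omega)\,e^{-\lambda^2/2}\,(1,i\omega\ell_\tau)\,e^{i\omega(\tau-t)}\,d\omega+O(\epsilon_\tau). \tag{22}$$

Suppose first that $|\tau-t|\ge\ell_\tau/\epsilon_\tau$. The factor multiplying $e^{i\omega(\tau-t)}$ in the integral has compact support in $(0,\infty)$ and total variation $O(R_\tau)$. Integration by parts gives
$$|a(\tau)|\le CR_\tau\frac{\sqrt{\ell\ell_\tau}}{|\tau-t|}+C\epsilon_\tau.$$
The fraction is at most $2\epsilon_\tau$. For $t\le2\tau$ this follows from $\ell\le2\ell_\tau$. For $t>2\tau$ the fraction is at most $2\ell/t\le2\ell_\tau/\tau\le2\epsilon_\tau$. Thus $|a(\tau)|\le R_\tau^2\epsilon_\tau$ for large $T$, and $\Theta_\tau(a(\tau))=0$.

Suppose next that $|\tau-t|<\ell_\tau/\epsilon_\tau$. By (18), $|\tau-t|<\tau/R_\tau$. So the ratios of the values of $\ell,\epsilon,R$ at $\tau$ and at $t$ tend to $1$ uniformly as $T\to\infty$. The product of the two cutoffs in (22) equals $1$ for $4\epsilon\le\lambda\le R/2$, so removing them changes $a(\tau)$ by $O(\epsilon)$. Evaluating the Gaussian integral gives
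$$a(\tau)=\sqrt{\frac{\pi\ell_\tau}{2\ell}}\;e^{-s^2/2}\Big(1,-\frac{\ell_\tau}{\ell}s\Big)+O(\epsilon).$$
For $|s|>R/2$ this is $O(\epsilon)$, so again $\Theta_\tau(a(\tau))=0$.

Only $|s|\le R/2$ remains. There $|\tau-t|\le\epsilon t$ by (18), and in particular $\tau\ge T$. Hence $\ell_\tau/\ell$ and $\kappa_\tau/\kappa$ are $1+O(\epsilon)$, and $\|m_\tau-m_t\|_{L^2}\le CR^{3/2}\epsilon$. Since $|s|\le R_\tau$, the formula for $\Psi^0_{R_\tau}$ gives
$$\Theta_\tau(a(\tau))=\sqrt{\pi/2}\;e^{-s^2/2}(-s^2,-s)+O(R^4\epsilon).$$
We insert this into $G$, replace $\kappa_\tau,m_\tau$ by $\kappa,m_t$, and extend the integral to all real $s$. The total error has norm $O(R^7\epsilon/t)$. Therefore

$$\begin{aligned}G(Ph(t))&=\kappa\ell^{3/2}\phi_te^{-i\omega t}\sqrt{\pi/2}\int_{\mathbb R}(-s^2+i\lambda s)e^{-s^2/2-i\lambda s}\,ds+O(R^7\epsilon/t)\\&=\frac{\ell'}{\ell}\Big(\lambda^2-\frac12\Big)\phi_t\,g(t)+O(R^7\epsilon/t),\end{aligned} \tag{23}$$

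because the integral equals $\sqrt{2\pi}\,(2\lambda^2-1)e^{-\lambda^2/2}$.

*Step 4: The residual.* Differentiation gives
$$h'+i\omega h=\frac{\ell'}{\ell}\Big[\Big(\frac12-\lambda^2\Big)\chi(\lambda/\epsilon)+\chi_1(\lambda/\epsilon)\Big]g-\frac{\epsilon'}{\epsilon}\chi_1(\lambda/\epsilon)\,g.$$
Adding the main term of (23) leaves
$$\frac{\ell'}{\ell}\Big[2\lambda^2\chi_1(\lambda/\epsilon)-\Big(\lambda^2-\frac12\Big)\chi(\lambda/R)\Big]g-\frac{\epsilon'}{\epsilon}\chi_1(\lambda/\epsilon)\,g.$$
The first part has norm $O(\epsilon/t)$. The second has norm $O(\sqrt\epsilon/(t\log t))$, which is $O(\epsilon/t)$ because $\sigma\le1$. Finally,
$$\xi'+V\xi+VQ(\xi)=W\big(h'+i\omega h+G(Ph)\big)+\big(VWh-W(i\omega h)\big).$$
By (17) and (18), the last bracket has norm $O(\ell^{-2})=O(\epsilon/t)$. The total is $O(R^7\epsilon/t)$, which proves (iv) for large $T$. ∎

## 6 Lower Error Bounds

**THEOREM 6.1** *Let $0<k_0\le1$. There is an operator $F$ on $L^2(0,1)$ whose only zero is $\hat x=0$, with $F'(0)=V$, which satisfies Assumptions 2.1 and 2.2 with $r=1$ and has the following property. Suppose that $(\beta_n)$ and $\nu$ satisfy one of the conditions*

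*(a) $\nu=0$ and $\sum_n(c_n/t_n)^2\log^p(2+t_n)<\infty$ for some $p>3$;*

*(b) $0\le\nu<1$ and $\sum_nc_n^2t_n^{-p}<\infty$ for some $0<p<2/(1+\nu)$.*

*Then for every $\eta\in(0,1)$ there is $w$ with $\|w\|\le\eta$ such that every restarted sequence from $x_0=V^\nu w$ satisfies*

$$\|x_n-\hat x\|\ge(1-\eta)\|x_0-\hat x\|>0\qquad\text{for all }n. \tag{24}$$

**Proof.** Let $(b_i,\sigma_i)$, $i\ge1$, run through the rational points of $(\frac12,1]\times(0,1]$, taking each value infinitely often. Apply Theorem 5.3 on $J_i=(2^{-i},2^{1-i})$, with $T_i$ so large that $(\log T_i)^{-\sigma_i/6}\le2^{-i-1}k_0$. Call the results $Q_i,\xi_i,u_i$, and put
$$\mu_i=T_i^{b_i-1}(\log T_i)^{-\sigma_i/6},\qquad Q(x)=\sum_i\mu_iQ_i(x/\mu_i),\qquad F=V(I+Q).$$
By (i), $F$ is monotone, $Q(0)=0$, $Q'(0)=0$, and $Q'$ has Lipschitz constant at most $k_0/2$. Assumption 2.2 therefore holds on the unit ball, with
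$$\Phi=(I+Q'(u))^{-1}(Q'(x)-Q'(u))v.$$
In this ball $\|Q(x)\|\le\|x\|/4$, so $F$ vanishes there only at $0$. The zero set of a continuous monotone operator on $X$ is convex, so there is no other zero.

In case (a), choose $b=1$ and a rational $\sigma\in(0,1]$ with $3+4\sigma\le p$. In case (b), choose $\sigma=1$ and a rational $b$ with $\max\{1,p\}/2<b\le1/(1+\nu)$. In both cases $c_n/t_n\to0$, so $t_n\le2t_{n-1}$ for large $n$. The hypothesis then shows that
$$\Sigma(T):=\sum_nc_n^2\,\ell(2T+t_{n-1})^{-2}$$
is finite for large $T$. By dominated convergence, $\Sigma(T)\to0$ as $T\to\infty$.

Let $i\to\infty$ through indices with $(b_i,\sigma_i)=(b,\sigma)$, and write $T,\mu,\xi,u$ for $T_i,\mu_i,\xi_i,u_i$. Then $T\to\infty$ and $\mu\to0$. Take
$$x_0=\mu\xi(2T)=V^\nu w,\qquad w=\mu V^{1-\nu}u.$$
By (7), (ii) and (iii),
$$\|w\|\le2\mu T^{b\nu}=2T^{b(1+\nu)-1}(\log T)^{-\sigma/6}\to0.$$

Put $y_n=\mu\xi(2T+t_n)$. The intervals $J_j$ are disjoint, so only the $i$-th term of $Q$ contributes to $F(y_n)$. Taylor's formula, (ii) and (iv) give
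$$\|y_n+c_nF(y_n)-y_{n-1}\|\le\mu\Big[\frac{C_0c_n^2}{\ell(2T+t_{n-1})^2}+\int_{2T+t_{n-1}}^{2T+t_n}\frac{dt}{t(\log t)^{1+\sigma/2}}\Big].$$
Since $(I+c_nF)^{-1}$ is nonexpansive,
$$\|x_n-y_n\|\le\|x_n-x_n^*\|+\|x_{n-1}-y_{n-1}\|+\|y_n+c_nF(y_n)-y_{n-1}\|.$$
Condition (10) holds for large $i$, so Lemma 2.3 yields
$$\sup_n\|x_n-y_n\|\le2k_0\mu^2+\mu\Big[C_0\Sigma(T)+\frac2\sigma(\log T)^{-\sigma/2}\Big]=o(\mu).$$
By (ii), $\|y_n\|/\mu\to(\pi/4)^{1/4}$ uniformly in $n\ge0$. Hence (24) holds for large $i$. ∎

**THEOREM 6.2** *Consider all operators on real Hilbert spaces that satisfy Assumptions 2.1 and 2.2, with $z=F(\hat x)$.*

*(i) Let $\beta_n=n^{-\gamma}$ and $\gamma,\nu\ge0$. Every such operator admits an $\eta>0$ for which (4) with $\|w\|\le\eta$ implies $x_n\to\hat x$ if and only if $\nu\ge1/(1+2\gamma)$.*

*(ii) Let $\beta_n=\exp(-n^\theta)$. If $\theta\ge1/4$, then (10) and $x_0-\hat x\in\overline{\operatorname{ran}A}$ imply $x_n\to\hat x$. If $0<\theta<1/5$, the operator of Theorem 6.1 has such starting points, arbitrarily close to $\hat x$, from which no restarted sequence converges to $\hat x$.*

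**Proof.** In (i), sufficiency is Theorem 3.1. Since $t_n\asymp n^{1+\gamma}$, the series in (b) converges for $p>(1+2\gamma)/(1+\gamma)$. Such a $p$ can be chosen below $2/(1+\nu)$ exactly when $\nu<1/(1+2\gamma)$. Theorem 6.1 then gives necessity.

In (ii), $c_n/t_n\asymp\min\{1,n^{\theta-1}\}$ and $\log(2+t_n)\asymp n^\theta$. So (14) holds for $\theta\ge1/4$. The series in (a) converges if $(2+p)\theta<1$, and for $\theta<1/5$ this holds with some $p>3$. The range of $V$ is dense, so the range condition on $x_0$ is automatic in the example. ∎

**REMARK 6.3** *The starting points in Theorem 6.1 lie in the range of $V$. So the smallness of $w$ in Theorem 3.1 cannot be dropped, even for $\nu=1$. The failure is caused by the nonlinearity. For $F=V$, estimate (8) and the density of the range give convergence from every starting point whenever $\sum c_n^2=\infty$.*

### 6.1 Stopping index

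We return to (1). Let $(x_n^\delta)$ solve (3) exactly with $z=z_\alpha^\delta$, and let $\|z_\alpha^\delta-F(\hat x)\|\le\Delta$. If $(x_n)$ is the exact sequence for $z=F(\hat x)$, nonexpansiveness gives
$$\|x_n^\delta-\hat x\|\le\|x_n-\hat x\|+t_n\Delta.$$
Under the hypotheses of Theorem 3.1 or Theorem 4.2, the error therefore tends to zero for any stopping index with $n\to\infty$ and $t_n\Delta\to0$. In the setting of Theorem 3.1, the a priori choice $n=\lceil\Delta^{-2/(2\gamma+3)}\rceil$ gives the error $O(\Delta^{1/(2\gamma+3)})$. In these cases $x_0$ is fixed, and hypothesis (42) of [7] is not needed.

In the other direction, take the operator of Theorem 6.1, any $K$, and $y^\delta=y=0$. The source condition of [7] on $F(\hat x)$ holds for every $\varphi$, and $z_\alpha^\delta=F(\hat x)$ for every $\alpha$ and $\delta$. By (24), no choice of $\alpha$, of the number of Newton steps or of the stopping index reduces the error below $(1-\eta)\|x_0-\hat x\|$. In particular, with the unit shift of (2), restarting allows hypothesis (42) of [7] to be replaced by (4) with small $w$, as a condition for convergence, exactly when $\nu\ge1$.
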